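# Exponential Lower Bounds on Finite Dominating Sets for Ordered Gradual Covering with Convex Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a Finite Dominating Set (FDS) for the Ordered Gradual Covering Location Problem can be when the decay functions are continuous and convex and the set must serve a whole class of nonnegative modeling vectors. The nodes and the points at the lower coverage radii cut a network with $n$ nodes and $m$ edges into $O(mn)$ segments. For one facility and modeling vectors whose only descent is at position $b$, we prove that the worst-case number of points needed inside a segment is exactly $\binom nb-1$. For arbitrary nonnegative vectors it lies between $C_{n-1}-1$ and $2^{n-1}C_{n-1}-1$, where $C_q$ is the $q$-th Catalan number. Both lower bounds hold on paths and extend to $p$ facilities, with $n$ replaced by $n-p+1$. For one facility and arbitrary nonnegative vectors, $4^{n-o(n)}$ points can be necessary even if all customers share one decay function that is independent of $n$. In the same setting, the known bound $O(mn^2K)$ for decay functions with $K$ linear pieces has the optimal order for $K\le 2^{n/8}$.

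**Keywords:** Gradual Covering, Ordered Median Function, Finite Dominating Set, Lower Bound

## 1 Introduction

This paper determines how far the discretization results for ordered gradual covering with convex decay can be improved. In the Ordered Gradual Covering Location Problem (OGCLP) of Berman, Kalcsics, Krass and Nickel [1], the coverage of a customer decays with the distance to the nearest facility. The coverage values are sorted, multiplied by the entries of a modeling vector $\lambda$, and added. The model contains the gradual covering problem [2] and the ordered median problem [8].

Continuous network problems of this kind are usually solved through a Finite Dominating Set (FDS); see Hooker, Garfinkel and Chen [4]. In ordered models, one such set serves a whole class of objectives. For the single-facility ordered median problem, the nodes and $O(mn^2)$ equilibrium points suffice for all $\lambda\ge0$ [5, 8]. For several facilities, polynomial sets are known for special modeling vectors [6].

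The authors of [1] carry these results over to convex decay. For non-decreasing $\lambda\ge0$ they obtain an FDS with $O(mn)$ points. For one facility and general $\lambda\geq 0$ they add all equilibria of the coverage functions. For several facilities they treat the class $\Lambda^b$ of vectors with a single descent, at position $b$, which includes the trimmed-cover objective. The sizes of the last two sets depend on the number of equilibria, and two convex functions can cross arbitrarily often. This leaves open whether a polynomial number of well-chosen points would do.

The closest earlier lower bound that we know is due to Puerto and Rodríguez-Chía [9], who rule out a polynomial FDS for the ordered $p$-median problem on paths. Their result concerns several facilities and general modeling vectors. We show that with convex decay, one facility and one descent already force exponential size, and we find the exact number of points needed per segment. For arbitrary $\lambda\ge0$ the number is $2^{\Theta(n)}$ in the worst case, although there are $n!$ possible orderings.

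Our first construction repeatedly reflects a family of functions. The same device is used to produce many linear pieces in neural networks [7, 10], and recursive constructions with many breakpoints are familiar from parametric optimization [3]. Here the functions must remain convex, and every point that is counted must be a global optimum.

Section 1.1 fixes the notation and Section 1.2 provides two tools. Section 2 treats one facility: first $\Lambda^b$ (Section 2.1), then all nonnegative vectors (Section 2.2), and then restricted decay functions (Section 2.3). Section 3 extends the lower bounds to several facilities, and Section 4 concludes.

### 1.1 Preliminaries

Let $G$ be a connected undirected network with node set $V=\{v_1,\dots,v_n\}$ and $m$ edges of positive length. Facilities may lie at nodes or inside edges. The distance from $v_i$ to a location set $S$ is $d_i(S)$.

Node $v_i$ has a demand $w_i>0$, radii $0\le l_i<u_i$, and a non-increasing decay function $f_i$ on $[l_i,u_i]$ with $f_i(l_i)=1$ and $f_i(u_i)=0$. We extend $f_i$ by $1$ to the left and by $0$ to the right. The coverage of $v_i$ is $c_i(S)=w_if_i(d_i(S))$. Let $z_1(S)\le\dots\le z_n(S)$ be the sorted coverage values. The OGCLP asks for a set of $p$ points maximizing
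$$g_\lambda(S)=\sum_{k=1}^n\lambda_kz_k(S).$$

An *instance* consists of the network, demands, radii and decay functions. It is *convex* if every $f_i$ is continuous and convex on $[l_i,u_i]$. Let $\Lambda^+$ be the set of nonnegative modeling vectors and, for $1\le b<n$, let
$$\Lambda^b=\{\lambda\in\Lambda^+:\ \lambda_1\le\dots\le\lambda_b,\ \ \lambda_b>\lambda_{b+1},\ \ \lambda_{b+1}\le\dots\le\lambda_n\}.$$

**Definition 1.1** *An FDS for a class $\Lambda$ is a finite set of points that contains an optimal solution for every $\lambda\in\Lambda$. For $p=1$, a point is* forced *for $\Lambda$ if it is the unique optimal location for some $\lambda\in\Lambda$.*

An FDS may depend on the instance in any way but, like the sets in [1], not on the particular $\lambda\in\Lambda$. Without this restriction $p$ points would always suffice. Every single-facility FDS contains all forced points.

Let $L$ be the set of points $x$ with $d_i(x)=l_i$ for some $i$. A *segment* is the closed part of an edge between two consecutive points of $V\cup L$. There are at most $(2n+1)m$ segments. In a convex instance, every $c_i$ is continuous and convex on every segment [1, Lemma 2.1].

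An *equilibrium* is a boundary point of a set $\{x:c_i(x)=c_j(x)\}$. Near any other point, the order of the coverage values is constant, ties included.

### 1.2 Realizing Convex Functions on a Path

Piecewise linear functions are understood to be continuous and to have finitely many pieces. A *family* is a finite list of convex piecewise linear functions on a compact interval. We also write $z_1\le z_2\le\cdots$ for the sorted values of a family.

**Lemma 1.1** *Let $\varphi_1,\dots,\varphi_n$, $n\geq2$, be a family of positive functions on $[\alpha,\beta]$, where $\varphi_n$ is strictly increasing and the others are strictly decreasing. There is a convex instance with piecewise linear decay on a path with $n$ nodes whose last edge, identified with $[\alpha,\beta]$, is a segment on which $c_i=\varphi_i$ for all $i$. If $\lambda\ge0$ and an interior point is the unique maximizer of $g_\lambda$ on this edge, then it is the unique optimal location on the path.*

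**Proof** Take the path $v_1,\dots,v_n$ with last edge of length $\beta-\alpha$ and all other edges of length $1$. For $i<n$ and $0\le t\le\beta-\alpha$ put
$$l_i=d_i(v_{n-1}),\qquad w_i=\varphi_i(\alpha),\qquad f_i(l_i+t)=\varphi_i(\alpha+t)/w_i .$$
Put $l_n=0$, $w_n=\varphi_n(\beta)$ and $f_n(t)=\varphi_n(\beta-t)/w_n$. Prolong the last piece of each $f_i$ until it reaches zero, which defines $u_i$. A point outside the last edge covers no customer better than $v_{n-1}$ does. Since $g_\lambda$ is monotone in the coverage values, the claim follows. $\square$

**Lemma 1.2** *Let $G_1,G_2$ be piecewise linear on a compact interval or a network. Let $J$ be the set of maximizers of $G_1$, and $J'$ the set of maximizers of $G_2$ over $J$. Then $J'$ is the set of maximizers of $NG_1+G_2$ for all large $N$.*

**Proof** There is $\kappa>0$ with $G_1(x)\le\max G_1-\kappa\,\mathrm{dist}(x,J)$ for all $x$. Choose $N\kappa$ larger than a Lipschitz constant of $G_2$. $\square$

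## 2 Single Facility

Throughout this section $p=1$.

### 2.1 Modeling Vectors with One Descent

**Theorem 2.1** *Let $1\le b<n$.*

1. *Every convex instance with $n$ nodes has an FDS for $\Lambda^b$ consisting of $V\cup L$ and at most $\binom nb-1$ equilibria from the interior of each segment.*
2. *There is a convex instance with piecewise linear decay on a path with $n$ nodes in which the interior of one segment contains $\binom nb-1$ points forced for $\Lambda^b$.*

The second part rests on a reflection lemma. For a family $h_1,\dots,h_q$ on $[0,1]$, let $B_j$ be the sum of the $j$ smallest values, with $B_0=0$. An interior point is *exposed* for $B_j$ if it is the unique maximizer of $B_j$ plus some linear function.

The *fold* of the family consists of the functions
$$H_i(x)=h_i(|x|)+D|x|,\qquad -1\le x\le1,$$
where $D$ is so large that each $h_i(t)+Dt$ is increasing. The $H_i$ are therefore convex. The sum of their $j$ smallest values is the even function $A_j(x)=B_j(|x|)+jD|x|$.

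Let $t$ be exposed for $B_j$ and let $x^*\in\{t,-t\}$. For a suitable $\gamma$, the point $x^*$ uniquely maximizes $A_j(x)-\gamma x$ on the closed half of $[-1,1]$ that contains it. By continuity there are $\eta\in(0,t)$ and $\mu>0$ such that
$$A_j(x)-\gamma x\ \le\ A_j(x^*)-\gamma x^*-\mu\qquad\text{for }|x|\le\eta. \tag{1}$$

**Lemma 2.1** *For every $q\ge1$ there is a family of $q$ functions on $[0,1]$ such that, for all $0\le b\le q$, at least $\binom qb-1$ points are exposed for $B_b$.*

**Proof** For $q=1$ there is nothing to show. Given a family for $q$, add the function $Nx$ to its fold, where $N$ is large. The cases $b=0$ and $b=q+1$ are trivial. For $1\le b\le q$, the sum of the $b$ smallest values of the new family is
$$B'(x)=\min\{A_{b-1}(x)+Nx,\ A_b(x)\}.$$
For large $N$ the two terms agree at exactly one point $x_N$, and $x_N\to0$ as $N\to\infty$. The function $B'(x)-Nx/2$ increases strictly up to $x_N$ and decreases strictly afterwards. Hence $x_N$ is exposed.

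Let $t$ be exposed for $B_b$, and take $\gamma,\eta$ from (1) with $x^*=t$. On $[-\eta,1]$, the function $A_b(x)-\gamma x$ has the unique maximizer $t$. It bounds $B'(x)-\gamma x$ from above, with equality at $t$ once $x_N<t$. On $[-1,-\eta]$, $B'$ tends uniformly to $-\infty$ as $N\to\infty$. So $t$ is exposed for $B'$ when $N$ is large.

The mirrored argument, applied to $B'(x)-Nx=\min\{A_{b-1}(x),A_b(x)-Nx\}$, shows that $-t$ is exposed for $B'$ when $t$ is exposed for $B_{b-1}$. Only finitely many points are involved, so one $N$ serves all of them and all $b$. We obtain
$$\left[\binom qb-1\right]+\left[\binom q{b-1}-1\right]+1=\binom{q+1}b-1$$
distinct exposed points. It remains to rescale $[-1,1]$ to $[0,1]$. $\square$

**Proof of Theorem 2.1**

1\. Fix a segment and view it as an interval. For a set $A$ of $b$ customers, let $X_A$ be the set of points of the segment at which $c_i\le c_j$ for all $i\in A$, $j\notin A$. These sets are closed and cover the segment. Keep an interior point $x$ if it is the first or last point of every $X_A$ that contains it.

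A kept point is not interior to any $X_A$. Consequently it is an equilibrium and lies in at least two of the sets. Each end of the segment is the first or last point of at least one set. If $\nu$ points are kept, counting first and last points gives $2\nu+2\le2\binom nb$.

Now let $\lambda\in\Lambda^b$. By the rearrangement inequality, $g_\lambda$ agrees on $X_A$ with
$$\max\Big\{\sum_k\lambda_kc_{\pi(k)}\ :\ \pi\text{ a permutation with }\pi(\{1,\dots,b\})=A\Big\},$$
and this function is convex on the whole segment. Let $x$ be the leftmost maximizer of $g_\lambda$ on the segment. If some $X_A$ contained points $s<x<u$, then $g_\lambda(x)$ would be at most a proper convex combination of $g_\lambda(s)<g_\lambda(x)$ and $g_\lambda(u)\le g_\lambda(x)$. This is impossible, so $x$ is kept or is an end of the segment.

2\. The linear terms allowed in Lemma 2.1 must now be produced by the modeling vector. Fold the family of that lemma for $q=n-1$, and let $Z_1\le\dots\le Z_{n-1}$ be the sorted values of the $H_i$. Subtract a common constant so that $Z_b(0)=0$. Then $A_{b-1}(0)=A_b(0)$.

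Our targets are the point $0$, the points $-t$ with $t$ exposed for $B_{b-1}$, and the points $t$ exposed for $B_b$. There are at least $\binom nb-1$ targets. For each nonzero target fix $\gamma,\eta,\mu$ as in (1).

Let $M$ bound all $|H_i|$. Let $\Gamma$ exceed all these $|\gamma|$ and the Lipschitz constants of all $H_i$ and $A_j$. For $P\ge\Gamma$, $Q=(b-1)P+\Gamma$ and $R\ge Q$, put
$$\varphi_i(x)=H_i(x)-Px\quad(i<n),\qquad \varphi_n(x)=\max\{Qx,Rx\}.$$
Adding a common constant makes these functions positive and changes no maximizer. By Lemma 1.1, it suffices to make each target the unique maximizer on $[-1,1]$ of some $g_\lambda$ with $\lambda\in\Lambda^b$.

The function $\varphi_n(x)-(Z_b(x)-Px)$ is strictly increasing and vanishes at $0$. Therefore
$$B(x):=z_1(x)+\dots+z_b(x)=\begin{cases}A_{b-1}(x)+\Gamma x,&x\le0,\\ A_b(x)-bPx,&x\ge0.\end{cases}$$
Thus $0$ is the unique maximizer for the vector $\lambda^0=(1,\dots,1,0,\dots,0)$ with $b$ ones.

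*Negative targets.* These occur only if $b\ge2$. Put $\varepsilon=(\Gamma+\gamma)/Q$, which is positive and tends to $0$ as $P\to\infty$. Lowering the first entry of $\lambda^0$ by $\varepsilon<1$ gives a vector in $\Lambda^b$ with objective $g=B-\varepsilon z_1$. For large $P$:

- On $[-1,-\eta]$ we have $z_1=Qx$, so $g=A_{b-1}(x)-\gamma x$.
- On $[-\eta,0]$ we have $z_1\ge Qx-M$, so $g\le A_{b-1}(x)-\gamma x+\varepsilon M$.
- On $[0,1]$ we have $z_1\ge-M-Px$, so $g\le A_b(x)-(b-\varepsilon)Px+\varepsilon M\le A_{b-1}(0)+\varepsilon M$.

By (1), the target is the unique maximizer once $\varepsilon M<\mu$. These estimates do not involve $R$. Fix one $P$ that serves all negative targets.

*Positive targets.* Put $\varepsilon=(bP-\gamma)/R$, which is positive and tends to $0$ as $R\to\infty$. Raising the last entry of $\lambda^0$ to $\varepsilon<1$ gives a vector in $\Lambda^b$ with objective $g=B+\varepsilon z_n$. For large $R$:

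- On $[\eta,1]$ we have $z_n=Rx$, so $g=A_b(x)-\gamma x$.
- On $[0,\eta]$ we have $z_n\le Rx+M$, so $g\le A_b(x)-\gamma x+\varepsilon M$.
- On $[-1,0]$ we have $z_n\le M+P$ and $B\le B(0)$, so $g\le A_b(0)+\varepsilon(M+P)$.

By (1), one sufficiently large $R$ serves all positive targets. $\square$

For example, a path with 20 nodes can have 184,755 points on one edge that are forced for $\Lambda^{10}$.

### 2.2 Arbitrary Nonnegative Modeling Vectors

Let $C_q=\frac1{q+1}\binom{2q}q$. Recall that $C_q=\sum_{j=1}^qC_{j-1}C_{q-j}$ for $q\geq1$, and that $C_q=\Theta(4^qq^{-3/2})$.

**Theorem 2.2** *Let $n\ge2$.*

1. *Every convex instance with $n$ nodes has an FDS for $\Lambda^+$ consisting of $V\cup L$ and at most $2^{n-1}C_{n-1}-1<8^{n-1}$ equilibria from the interior of each segment.*
2. *There is a convex instance with piecewise linear decay on a path with $n$ nodes in which the interior of one segment contains at least $C_{n-1}-1$ points forced for $\Lambda^+$.*

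Counting orderings as in Theorem 2.1 would only give the upper bound $n!-1$. The improvement comes from the next lemma, which says that enough ties on both sides of a point make that point unnecessary.

**Lemma 2.2** *Let $y_1\le\dots\le y_q$ be the sorted values of $q\ge2$ continuous convex functions on $[s,u]$, and let $x=\theta s+(1-\theta)u$. Suppose that*
$$s\le a_1\le\dots\le a_{q-1}<x<a'_{q-1}\le\dots\le a'_1\le u$$
*and that $y_k=y_{k+1}$ at $a_k$ and at $a'_k$ for every $k<q$. Then $y_k(x)\le\theta y_k(s)+(1-\theta)y_k(u)$ for all $k$.*

**Proof** Let $\psi$ be a supporting line of the convex function $y_q$ at $x$. Each of the $q$ functions is at most $\psi$ at $x$. If it is at least $\psi$ at some $t>x$, then by convexity it is at least $\psi$ on all of $[t,u]$. So the number of functions that are at least $\psi$ is non-decreasing on $(x,u]$, and it is at least $1$.

If this number is at least $q-k$ at $a'_k$, then $y_k=y_{k+1}\ge\psi$ there, and the number is at least $q-k+1$. Applying this for $k=q-1,\dots,1$ gives $y_1(u)\ge\psi(u)$. By symmetry $y_1(s)\ge\psi(s)$. Hence
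$$y_k(x)\le\psi(x)=\theta\psi(s)+(1-\theta)\psi(u)\le\theta y_k(s)+(1-\theta)y_k(u).\qquad\square$$

**Proof of Theorem 2.2, part 1** Fix a segment. Call an interior point $x$ *redundant* if the segment contains points $s<x<u$, with $x=\theta s+(1-\theta)u$, such that
$$z_k(x)\le\theta z_k(s)+(1-\theta)z_k(u)\qquad\text{for all }k. \tag{2}$$
Call the other interior points *essential*. For $\lambda\ge0$, the leftmost maximizer of $g_\lambda$ is not redundant. Essential points are equilibria, since near any other interior point all $z_k$ are convex. It remains to count them.

Put $F(q)=2^{q-1}C_{q-1}$. Then $F(1)=1$ and $F(q)=2\sum_{k=1}^{q-1}F(k)F(q-k)$ for $q\geq2$. The bound is the case $r=1$ of the following claim.

*Claim.* Partition $\{1,\dots,n\}$ into blocks of consecutive positions, of sizes $q_1,\dots,q_r$. Suppose that on an open subinterval $(s,u)$ of the segment, $z_k<z_{k+1}$ whenever $k$ and $k+1$ lie in different blocks. Then $(s,u)$ contains at most $\Pi-1$ essential points, where $\Pi=\prod_jF(q_j)$.

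We use induction on $n-r$. The set of customers occupying a block is locally constant, hence constant, on $(s,u)$. By continuity, the $z_k$ of that block are the sorted coverages of these customers on all of $[s,u]$. In particular, a block of size $1$ satisfies its inequality in (2) throughout $(s,u)$. This settles the case $r=n$.

For a block of size $q\ge2$ with values $y_1\le\dots\le y_q$, set $a_0=s$ and $a'_0=u$. For $k=1,\dots,q-1$:

- let $a_k$ be the first point of $[a_{k-1},u]$ with $y_k=y_{k+1}$, or $u$ if there is none;
- let $a'_k$ be the last point of $[s,a'_{k-1}]$ with $y_k=y_{k+1}$, or $s$ if there is none.

Let $a$ be the largest $a_{q-1}$ and $a'$ the smallest $a'_{q-1}$ over all such blocks. If $a<a'$, Lemma 2.2 gives (2) on $(a,a')$, and by continuity also at $a$. So in every case the essential points of $(s,u)$ lie in $(s,a)\cup\{a'\}\cup(a',u)$.

Take a block that attains $a$. The interval $(s,a)$ is covered by the points $a_1,\dots,a_{q-2}$ and the possibly empty intervals $(a_{k-1},a_k)$, $k<q$. On the $k$-th interval $y_k<y_{k+1}$, so the block splits there into blocks of sizes $k$ and $q-k$. By induction, $(s,a)$ contains at most
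$$q-2+\sum_{k=1}^{q-1}\Big(\frac{\Pi\,F(k)F(q-k)}{F(q)}-1\Big)=\frac\Pi2-1$$
essential points. The same bound holds for $(a',u)$. Adding the point $a'$ proves the claim. $\square$

We turn to the lower bound. A *tilted objective* of a family is a function $\sum_k\lambda_kz_k+\psi$ with $\lambda\ge0$ and $\psi$ affine. A *cell* is an interval of positive length on which all $z_k$ are affine and which is the set of maximizers of a tilted objective. Whenever we count cells, they have disjoint interiors. We use three facts.

**(a)** Every cell is the set of maximizers of a tilted objective with all $\lambda_k>0$. To see this, apply Lemma 1.2 with $G_2$ equal to $\sum_kz_k$ minus the affine function that agrees with this sum on the cell.

**(b)** The right end of a cell is the unique maximizer of a tilted objective. This is Lemma 1.2 with $G_2(t)=t$.

**(c)** Cells are carried to cells by adding a common affine function, by positive scaling, and by affine changes of the variable. The same holds for the *squeeze* with parameter $\varepsilon>0$, which replaces each function $h$ on $[0,1]$ by
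$$\rho(t)\,h\big(\varepsilon t/\rho(t)\big),\qquad \rho(t)=1-t+\varepsilon t .$$
Indeed, the squeeze is linear in $h$, commutes with sorting, and turns the affine piece $(1-t)\alpha+t\beta$ into $(1-t)\alpha+t\varepsilon\beta$. It therefore maps families to families. It also maps a tilted objective with maximum $0$ to another one with maximum $0$, and their zero sets correspond.

The induction requires control of the boundary values and of the last pieces.

**Lemma 2.3** *Let $q\ge1$, $a_1<\dots<a_q$, $e_1<\dots<e_q$ and $\delta>0$. There is a family of $q$ functions on $[0,1]$ with $z_k(0)=a_k$ and $z_k(1)=e_k$ that has at least $C_q$ cells, and in which the last linear piece of each member, prolonged to $t=0$, has a value greater than $a_1-\delta$.*

**Proof** For $q=1$ take an affine function. Let $q\ge2$. After subtracting an affine function we may assume $a_1=e_1=0$. Choose $0=\tau_0<\tau_1<\dots<\tau_q=1$ with
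$$e_q\tau_{q-1}/(1-\tau_{q-1})<\delta, \tag{3}$$
and put $J_j=[\tau_{j-1},\tau_j]$.

For $1\le j<q$ we construct a strictly decreasing *falling arc* $\alpha_j$ on $[0,\tau_j]$ and a strictly increasing *rising arc* $\beta_j$ on $[\tau_j,1]$, both vanishing at $\tau_j$. Each arc will be convex and piecewise linear, and its slope will increase strictly at every $\tau_i$ interior to its domain. Over $J_j$ there are $q-j$ falling and $j-1$ rising arcs.

*Falling arcs.* Treat $j=q-1,\dots,2$ in this order. At $\tau_j$, the arc $\alpha_j$ has the value $0$, and $\alpha_{j+1},\dots,\alpha_{q-1}$ have distinct positive values from the previous step. By induction, take a family of $q-j$ functions on $J_j$ with these right end values, distinct left end values, and $C_{q-j}$ cells. Add $N(\tau_j-t)$, with $N$ so large that all slopes are negative and smaller than all slopes used so far. Join the functions to the arcs by matching values at $\tau_j$.

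On $J_1$, take by induction a family of $q-1$ functions with left end values $a_2,\dots,a_q$, the required right end values, and $a_2$ in place of $\delta$. Its last pieces, prolonged to $0$, are positive there. Identify $J_1$ with $[0,1]$, squeeze this family with parameter $\varepsilon$, and multiply the parts of the falling arcs to the right of $\tau_1$ by $\varepsilon$. The values at $\tau_1$ still match. As $\varepsilon\to0$, the last slopes on $J_1$ tend to negative limits, while the slopes to the right of $\tau_1$ tend to $0$. Fix $\varepsilon$ so small that the falling arcs have the required properties.

*Rising arcs.* For $j=2,\dots,q-1$, cut $J_j$ into subintervals at the ends of the $C_{q-j}$ cells of the falling arcs over $J_j$. Treat all these subintervals from left to right. On each subinterval of $J_j$, place a family of $j-1$ functions with $C_{j-1}$ cells and distinct right end values, given by induction. Its left end values are those already reached, including the value $0$ of $\beta_{j-1}$ at $\tau_{j-1}$. Add an affine function that vanishes at the left end and is so steep that all slopes are positive and exceed all earlier ones.

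On $J_q$, perform the mirror image of the step on $J_1$, with right end values $e_2,\dots,e_q$ and a parameter $\eta$ in place of $\varepsilon$. This multiplies the rising arcs to the left of $\tau_{q-1}$ by $\eta$. For all small $\eta$ the rising arcs have the required properties. The line through the last piece of a rising arc has a value $O(\eta)$ at $\tau_{q-1}$ and a value at most $e_q$ at $1$. By (3), its value at $0$ exceeds $-\delta$ for small $\eta$.

*The family.* Member $j$ equals $\alpha_{j-1}$ to the left of $J_j$, zero on $J_j$, and $\beta_j$ to the right of $J_j$. It is convex, and its slope increases strictly at each of $\tau_1,\dots,\tau_{q-1}$.

Let $\Psi$ be the piecewise linear interpolant of $t(1-t)$ at $\tau_0,\dots,\tau_q$. Add $\kappa\Psi$ to every member, where $\kappa>0$ is chosen after $\eta$ and is small enough to preserve convexity. The boundary values and the condition on the last pieces are preserved as well.

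Now $z_1=\kappa\Psi$, so each $J_j$ is the set of maximizers of a tilted objective. By Lemma 1.2, every cell of the restriction to $J_j$ is a cell of the whole family. It therefore suffices to find $C_{j-1}C_{q-j}$ cells of this restriction. We may ignore $\kappa\Psi$, which is affine on $J_j$. For $j=1$ and $j=q$, the cells are given by the construction.

*Cells for $1<j<q$.* Let $r_1\le\dots\le r_{j-1}$ and $s_1\le\dots\le s_{q-j}$ be the sorted values of the rising and the falling arcs over $J_j$. Each of the $C_{q-j}$ cells of the falling arcs contains $C_{j-1}$ cells of the rising family placed on it. Let $J$ be one of these smaller intervals; it does not depend on $\eta$. By (a) and Lemma 1.2, $J$ is the set of maximizers on $J_j$ of a function
$$O=\sum_k\frac{\mu_k}{\eta}\,r_k+\sum_k\nu_ks_k+\psi,$$
where $\psi$ is affine and $\mu_k,\nu_k>0$ do not depend on $\eta$. Compare $O$ with the tilted objective
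$$O'=\sum_{k=1}^{j-1}\frac{\mu_k}{\eta}\,z_{k+1}+\sum_{k=1}^{q-j}\nu_kz_{j+k}+\psi .$$
The values $z_2,\dots,z_q$ arise by merging the two sorted lists. Hence $z_{k+1}\le r_k$, $z_{j+k}\ge s_k$, and
$$\Delta:=\sum_k(r_k-z_{k+1})=\sum_k(z_{j+k}-s_k)\ge0 .$$
It follows that $O'\le O-(\min_k\mu_k/\eta-\max_k\nu_k)\Delta$. For small $\eta$ we thus have $O'\le O$, with equality exactly where $\Delta=0$, that is, where $r_{j-1}\le s_1$.

The function $r_{j-1}$ is increasing and tends uniformly to zero with $\eta$. The function $s_1$ is decreasing and positive before $\tau_j$. So equality holds exactly on an interval $[\tau_{j-1},\omega]$, where $\omega\to\tau_j$ as $\eta\to0$. For small $\eta$, the interval $J\cap[\tau_{j-1},\omega]$ has positive length and is the set of maximizers of $O'$. All $z_k$ are affine on it, so it is a cell.

Only finitely many conditions on $\eta$ have arisen. Summing over $j$ gives $C_q$ cells. $\square$

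**Proof of Theorem 2.2, part 2** Take the family of Lemma 2.3 with $q=n-1$. By (b), at least $C_{n-1}-1$ points of $(0,1)$ are unique maximizers of functions $\sum_{k<n}\lambda_kz_k+\gamma t$. Here $\lambda\ne0$, because the maximizer is interior.

Subtract $Pt$ from all members, with $P$ so large that they decrease strictly and that $\lambda_n:=\gamma+P\sum_{k<n}\lambda_k$ is positive for each of these objectives. Add a constant to make the members positive. Finally, adjoin $\varphi_n(t)=W+t$, with $W$ above all other values. Then $g_{(\lambda_1,\dots,\lambda_n)}$ differs from the original objective by a constant, and Lemma 1.1 applies. $\square$

**Remark:** The upper bounds in Theorems 2.1 and 2.2 use only continuity and convexity on a segment. They therefore also hold in the conditional case, where existing facilities replace each $c_i$ by its maximum with a constant.

### 2.3 Special Cases

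The preceding instances give every customer a separate decay function. The exponential growth does not depend on this freedom.

**Theorem 2.3** *There is one continuous convex decay function $f$, with radii $0$ and $u$, with the following property. For every $n\ge3$, some instance on a star with $n$ nodes, with unequal demands and $f_i=f$ for all $i$, has at least $C_{n-2}-1$ points forced for $\Lambda^+$.*

**Proof** For each $n\ge3$, take a family $\mathcal H_n$ of $n-2$ functions on $[0,1]$ with $C_{n-2}$ cells. By (c), we may assume that its members are strictly decreasing and greater than $2$. Write $H'(1)$ for the last slope of $H$, and choose $0<\ell_n\le1/4$ with
$$\ell_n\sum_{H\in\mathcal H_n}\big(1+H(1)/|H'(1)|\big)\le2^{-n}.$$

Start with $f(t)=1-t$ on $[0,1/2]$, and treat the members of $\mathcal H_3,\mathcal H_4,\dots$ one at a time. Suppose $f$ is defined on $[0,d]$ and its last piece, when prolonged, vanishes at $\zeta$. To treat $H\in\mathcal H_n$, prolong that piece to a point $d_H\in(d,\zeta)$ and set
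$$f(d_H+\ell_nt)=f(d_H)\,H(t)/H(0),\qquad0\le t\le1 .$$
Choose $d_H$ so close to $\zeta$ that $f(d_H)\le f(d)/2$ and the new slopes are closer to zero than the preceding slope. Then $f$ stays positive, convex and strictly decreasing.

In this step $\zeta$ grows by at most $\ell_n(1+H(1)/|H'(1)|)$. The domains therefore increase to a bounded interval $[0,u)$, on which $f$ tends to $0$. With $f(u)=0$ we obtain a convex, $1$-Lipschitz decay function.

Fix $n$. The star has a center $o$ of demand $1$ and a leaf $v$ of demand $2$ at distance $\ell_n$. For each $H\in\mathcal H_n$ it has a leaf of demand $H(0)/f(d_H)$ at distance $d_H$. At the point of $[o,v]$ at distance $\ell_nt$ from $o$,
$$z_1=1-\ell_nt,\qquad z_2=2-2\ell_n(1-t),$$
and the remaining coverage values are the $H(t)$. Since $z_1$ and $z_2$ have slopes of opposite signs, every tilted objective of $\mathcal H_n$ agrees on this edge, up to a constant, with some $g_\lambda$, $\lambda\ge0$.

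It remains to exclude the other edges. The objective $g_0=2z_1+z_2$ equals $4-2\ell_n$ on $[o,v]$. At distance $\rho>0$ from $o$ on another edge,
$$g_0\le2c_o+c_v\le4-2\ell_n-2\min\{\rho,1/2\}.$$
As $g_\lambda$ is bounded and Lipschitz, for large $N$ the objective $g_\lambda+Ng_0$ is smaller at every such point than at $o$. The theorem now follows from (b). $\square$

If the decay functions are continuous and have at most $K$ linear pieces, Theorem 2.2 of [1] gives an FDS for $\Lambda^+$ with $O(mn^2K)$ points. This order cannot be lowered for $K\le2^{n/8}$, even under convexity.

**Theorem 2.4** *Let $n\ge64$ and $a$ be integers with $\sqrt n\le a\le n/8$, and let $K=2^r\le2^{n/8}$ for an integer $r\geq 0$. There is a convex instance with $n$ nodes, $m=a^2+n-2$ edges and at most $K$ linear pieces per decay function that has at least $mn^2K/18$ points forced for $\Lambda^+$.*

**Proof** Put $q=n-2a-2r-1\ge n/2-1$. Choose affine functions $y_1,\dots,y_q$ whose $\binom q2$ crossings occur at distinct points of $(0,1)$.

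For $0\le j\le r$, divide $[0,1]$ into $2^j$ equal intervals *of level $j$*. Let $T_j$ be a continuous function mapping each of them affinely onto $[0,1]$. Let $\Phi_j$ be the piecewise linear interpolant of $t^2$ at their ends. Form the groups
$$\{N\Phi_j+W_j\pm(T_j-\tfrac12)\}\quad(0\le j<r),\qquad\{N\Phi_r+W_r+y_i(T_r):\ i\le q\}.$$
Choose $N$ so large that all these functions are convex, and then the constants $W_j$ so that different groups take values in disjoint intervals. Each function has at most $K$ pieces.

On an interval of level $j<r$, the smaller value of group $j$ is an affine function minus $|T_j-\frac12|$. Either half is therefore the set of maximizers of a tilted objective on that interval. On an interval of level $r$, weight the sorted values of the last group by $q,q-1,\dots,1$. The result is concave and has a breakpoint at each of the $\binom q2$ crossings. By repeated use of Lemma 1.2, $K\binom q2$ points of $(0,1)$ are unique maximizers of tilted objectives. As in the proof of Theorem 2.2, part 2, they become forced points on the last edge $[o,o']$ of a path with $2r+q+1$ nodes.

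Let $\sigma>0$ be smaller than the distance of all these points from $o$ and $o'$. Delete the edge $[o,o']$. Attach new nodes $o_1,\dots,o_a$ to $o$ and $o'_1,\dots,o'_a$ to $o'$ by edges of length $\sigma$, and add all edges $[o_i,o'_j]$ with length $1-2\sigma$. The network has $n$ nodes and $a^2+n-2$ edges. Each point of the new part has distances $t$ and $1-t$ from $o$ and $o'$ for some $t\in[0,1]$. It covers the old customers exactly as the point $t$ of the deleted edge did. In particular, each forced point now has $a^2$ copies.

Give the new nodes linear decay, lower radius $0$, and upper radius twice the largest distance between two points of the network. Give them demands $3W,9W,27W,\dots$, where $W$ is the largest old demand. They then occupy the top $2a$ positions, in the same order at every location.

Extend by zeros a vector that forced an old point. Its maximizers are exactly the $a^2$ copies. Among these, only the copy on $[o_i,o'_j]$ minimizes both the distance to $o_i$ and the distance to $o'_j$. By Lemma 1.2, a small weight on the positions of these two nodes makes that copy the unique optimum. Since $a^2\ge m/2$ and $\binom q2\ge n^2/9$, there are at least $a^2K\binom q2\ge mn^2K/18$ forced points. $\square$

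## 3 Multi Facility

The discretization for $\Lambda^b$ in [1, Theorem 3.2] adapts an argument that gives a polynomial set for the ordered median problem [6]. The polynomial size does not carry over, however the candidate points are chosen.

**Theorem 3.1** *Let $p\ge2$ and $1\le b\le n-p$. There is a convex instance on a path with $n$ nodes for which every $p$-facility FDS for $\Lambda^b$ has at least $\binom{n-p+1}b-1$ points. There is also one for which every $p$-facility FDS for $\Lambda^+$ has at least $C_{n-p}-1$ points.*

**Proof** Take the path of Theorem 2.1 or 2.2 with $n-p+1$ nodes. Extend it beyond $v_1$ by $p-1$ new nodes, using edges longer than $2+\max_iu_i$. Each new node has linear decay with radii $0$ and $1$, and a demand $W$ exceeding twice the total old demand.

Let $\lambda$ force one of the points $x$ counted in that theorem. Append $p-1$ entries equal to $\bar\lambda=\max_k\lambda_k>0$. The extended vector belongs to the corresponding class in dimension $n$.

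Placing a facility at every new node gives a value of at least $\bar\lambda(p-1)W$. If some new node has no facility within distance $1/2$, then the total coverage is less than $(p-1)W$, and the solution is not optimal.

An optimal solution therefore has a separate facility within distance $1/2$ of each new node. These facilities cover no old node, and the new nodes occupy the top $p-1$ positions. The objective value is at most $\bar\lambda(p-1)W+g_\lambda(y)$, where $y$ is the remaining facility and $g_\lambda$ refers to the old customers. A point outside the old path covers these customers no better than $v_1$ does, so $g_\lambda(y)<g_\lambda(x)$ for all $y\ne x$.

The value $\bar\lambda(p-1)W+g_\lambda(x)$ is attained by $x$ together with the new nodes. Hence every optimal solution contains $x$. $\square$

## 4 Summary

For one facility and continuous convex decay, the interior of a segment needs no candidate point when the modeling vector is nonnegative and non-decreasing [1]. We showed that one descent at position $b$ raises the worst-case number to exactly $\binom nb-1$. For arbitrary nonnegative vectors the number lies between $4^{n-o(n)}$ and $8^{n}$. For these vectors, exponential size persists with one fixed decay function, and the bound $O(mn^2K)$ has the right order for $K\le2^{n/8}$.

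The lower bounds concern candidate sets that serve a class of modeling vectors. The exponential examples use exponentially many breakpoints, so they do not bound the running time in terms of the input length. The exact growth rate for $\Lambda^+$, between $4$ and $8$, remains open, and we have not proved matching upper bounds for several facilities.
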